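# Cost-Sensitive Online Classification with Bounded Memory: A Stationary Majority Class Can Replace the Covariance Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—Second-order cost-sensitive classifiers spend order $d^2$ memory in the hope of missing fewer rare examples. We study when this expense is necessary, for streams in $\mathbb R^d$ that are separable with margin $\gamma$ and do not react to the learner. Suppose that the majority examples are i.i.d. from an unknown distribution, while the rare examples and their arrival times are arbitrary. We give a first-order algorithm with $\tilde O(d)$ memory and time per round that misses only $O(d\log(2/\gamma))$ rare examples, in place of the Perceptron's $O(1/\gamma^2)$. Its expected false alarms are at most a prescribed fraction $\beta$ of the majority examples, plus an overhead polynomial in $d$, $1/\gamma$, $1/\beta$ and the logarithm of the number of rare examples. We then determine the optimal number of misses with $S$ bits of memory, for fixed $\delta>0$, inverse-polynomial $\beta$, inverse-polynomial $\gamma\le d^{-1/2-\delta}$, and a cap on the number of rare examples between $\gamma^{-2}$ and $\exp(d^{\delta/4})$. With an i.i.d. majority class it is $\Theta(d\log(1/\gamma)/\log S)$ throughout $d^{1+\delta}\le S\le 2^d$. If the majority class may drift, the answer is the same for $S\ge d^{2+\delta}$, but it is $\Theta(1/\gamma^2)$ for $S\le d^{2-\delta}$, however large an overhead is allowed.**

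***Keywords*—Cost-Sensitive Classification; Online Learning; Adaptive Regularization; Memory Lower Bounds**

## I. Introduction

In fraud screening, medical imaging and other anomaly detection tasks, examples arrive one at a time and the two classes play different roles. Normal examples are plentiful, and a false alarm is cheap. Anomalies are scarce, and each missed one is expensive. Cost-sensitive online classification [2] was introduced for this situation.

Zhao, Zhuang, Wu, Li and Hoi [1] argued that first-order information is inadequate for it. Their algorithm ARCSOGD maintains a $d\times d$ covariance matrix, and in their experiments it usually improves accuracy on the rare class. They also observed that a diagonal variant, which stores $O(d)$ numbers, does almost as well. Their $\sqrt T$-type regret bound explains neither observation. This leaves a basic question: how much must a learner remember in order to miss few rare examples?

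On data with margin $\gamma$, the classical options are far apart. The Perceptron stores one vector and may miss $1/\gamma^2$ examples. Halving and cutting-plane methods miss $O(d\log(2/\gamma))$, but store at least order $d^2$ numbers.

We show that the answer depends on the majority class. If that class is stationary, its geometry need not be stored, because the stream keeps supplying it. Our algorithm uses the majority distribution as its regularizer and compresses all missed anomalies into one vector. It attains the halving bound on the rare class in near-linear memory, at the price of an overhead in false alarms. If the majority class can drift, no such trade is possible.

Table I summarizes the matching upper and lower bounds. Theorem 4 gives the parameter ranges.

**TABLE I. Optimal number of missed rare examples with $S$ bits.**

| Memory | I.i.d. majority class | Arbitrary majority class |
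|---|---|---|
| $d^{1+\delta}\le S\le d^{2-\delta}$ | $\Theta(d\log(1/\gamma)/\log S)$ | $\Theta(1/\gamma^2)$ |
| $d^{2+\delta}\le S\le 2^d$ | $\Theta(d\log(1/\gamma)/\log S)$ | $\Theta(d\log(1/\gamma)/\log S)$ |

Section II reviews earlier work. Section III gives the algorithm and the main bounds, Section IV combines them for anomaly detection, and Section V concludes. Proofs are in the Appendix. The paper is theoretical and reports no experiments.

## II. Related Work

### A. Cost-sensitive Classification

Uneven margins [4] and cost-sensitive gradient descent [2] adapt the Perceptron to unequal costs. Their guarantees on separable data remain polynomial in $1/\gamma$. ARCSOGD [1] and its sketched successors [3] add second-order information.

Helmbold, Littlestone and Long [5] studied trade-offs between the two kinds of mistakes without a memory limit. The biased halving rule in Proposition 1 is standard in that line of work.

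### B. Online Learning and Memory

The second-order Perceptron [6] and AROW [7] store a full matrix. Sketching [8] saves memory when the data are close to low rank. Randomized cutting planes [9] give a logarithmic dependence on accuracy, but keep their cuts.

Dagan, Kur and Shamir [10] proved that outputting a separator after one pass needs quadratic memory. Marsden et al. [11] proved memory–query trade-offs for convex optimization, since strengthened in [13].

The closest lower bound is Blanchard's [12], for finding a point in a convex set that contains a ball of radius $\gamma$. With fewer than $d^{1+\delta}$ bits and $\delta\le 1/4$, randomized algorithms need $d^{-2\delta}\gamma^{-2(1-4\delta)+o(1)}$ separation queries. For deterministic algorithms and $\delta\le1$, the exponent is about $2(1-\delta)/(1+\delta)$. Yu and Blanchard [14] treat very high accuracy. In learning terms, these results concern linear hypotheses and count both kinds of mistakes. Our lower bounds allow arbitrary predictors and count misses alone.

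### C. Techniques

Several ingredients are borrowed.

- Exponentially tilted log-concave measures underlie annealing for convex optimization [15] and the entropic barrier [16]. The near-tightness of Chernoff's bound for log-concave laws is studied in [20].
- Our sampler is stochastic gradient Langevin dynamics [17], analyzed by the coupling argument of [18].
- Acting on the most optimistic of several samples appears in [19].
- Theorem 2 uses the idea behind space bounds for approximate membership [21].
- The layers of hidden subspaces in Theorem 3 follow [11], [12]. We analyze them by a different, entropy-based argument.

## III. Cost-Sensitive Online Classification with Bounded Memory

### A. Problem Settings

In round $t$ the learner sees $\mathbf x_t\in\mathbb R^d$, predicts a label, and then sees $y_t\in\{-1,+1\}$. The positive class is the rare one. As in [1], $T_p$ and $T_n$ count positive and negative examples, $M_p$ counts misses, and $M_n$ counts false alarms. The two performance measures are
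$$sum=1-\alpha_p\frac{M_p}{T_p}-\alpha_n\frac{M_n}{T_n},\qquad cost=c_pM_p+c_nM_n ,$$
where $\alpha_p+\alpha_n=1$.

All streams are finite and *$\gamma$-separable*, with $0<\gamma\le1$. This means that $\|\mathbf x_t\|\le1$ and $y_t\mathbf u^\top\mathbf x_t\ge\gamma$ for some unit vector $\mathbf u$. We consider two kinds.

- An *arbitrary* stream is any such sequence, fixed in advance.
- In a *stationary* stream, the labels and the positive instances are arbitrary and fixed in advance. The negative instances are i.i.d. from an unknown distribution $\mathcal D$ on $\{\|\mathbf x\|\le 1,\ \mathbf u^\top\mathbf x\le-\gamma\}$.

An *$S$-bit learner* carries one of at most $2^S$ states between rounds. Its prediction is any measurable function of the state, the current instance, the round number and a random seed. Its next state may also depend on the label. The seed is not charged to memory.

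### B. Algorithms

Let $\psi$ be the smoothed hinge with $\psi(z)=0$ for $z\le-4$ and $\psi'(z)=\min\{1,\max\{0,z+4\}\}$. Put $\Psi(\mathbf w)=\mathbb E_{\mathbf x\sim\mathcal D}\,\psi(\mathbf w^\top\mathbf x)$.

ARCSOGD describes its uncertainty by a Gaussian with a stored covariance. We use instead the log-concave density
$$p_{\mathbf b}(\mathbf w)\propto e^{-f(\mathbf w)},\qquad f(\mathbf w)=\frac\kappa2\|\mathbf w\|^2+\lambda\Psi(\mathbf w)-\mathbf b^\top\mathbf w, \tag{1}$$
where $\mathbf b$ is a weighted sum of the missed positives.

The function $\Psi$ is never stored. Each new negative $\mathbf x$ gives an unbiased estimate of its gradient, so we can sample approximately from $p_{\mathbf b}$ by iterating
$$\mathbf w\leftarrow\mathbf w-\eta\big(\kappa\mathbf w+\lambda\psi'(\mathbf w^\top\mathbf x)\mathbf x-\mathbf b\big)+\sqrt{2\eta}\,\mathbf g,\qquad \mathbf g\sim\mathcal N(0,I). \tag{2}$$

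The learner keeps a few samples and raises an alarm if any one of them does. Every sample rejects almost all negatives, so false alarms stay rare. If all samples reject a positive $\mathbf x$, then most of $p_{\mathbf b}$ rejects it. Adding a suitable multiple of $\mathbf x$ to $\mathbf b$ then shrinks the normalizing constant by a fixed factor. This is the progress that a cutting plane would make, but no cut has to be kept.

Given a target false-alarm rate $\beta\in(0,1)$, an upper bound $N\ge1$ on $T_p$, and an integer $h\ge128$, set
$$\Gamma=d\Big(19+\ln\frac1\gamma\Big),\qquad K=\Big\lfloor\frac{16\Gamma}{\ln h}\Big\rfloor+1,\qquad r=\Big\lceil\ln\frac{6KN}\beta\Big\rceil,$$
$$m=rh^2,\qquad \kappa=d\gamma^2,\qquad\lambda=\frac{8Km}{\beta}\Big(\Gamma+\frac{2\Gamma^2}{\kappa}\Big).$$
The step size $\eta$, chain length $n_0$ and norm cap $W_0$ are set in Lemma 1.

**Algorithm 1** Majority-Regularized Langevin classification (**MRL**).

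**Initialize:** $\mathbf b=0$. Run $K$ epochs, each consisting of the following steps.

1. *Sample.* Predict $+1$ until $mn_0$ further negatives have arrived. For $i=1,\dots,m$, obtain $\mathbf w_i$ by starting at $0$ and applying (2) to the $i$-th group of $n_0$ negatives as they arrive.
2. *Monitor.* Predict $+1$ exactly when $\max_i\mathbf w_i^\top\mathbf x_t\ge-2$. Continue until a positive instance $\mathbf x$ is missed.
3. *Update.* Let $-\tau$ be the $(rh)$-th largest of the scores $\mathbf w_i^\top\mathbf x$. Set $\mathbf b\leftarrow\mathbf b+\alpha\mathbf x$ with $\alpha=\ln(h/6)/(4\tau)$.

If all $K$ epochs end, predict $+1$ from then on.

Stored vectors are rounded to a grid after each update, with Euclidean error at most $\eta^2/(2K)$. A chain whose norm exceeds $W_0$ is reset to $0$.

For arbitrary streams, we compare with two standard learners.

**Proposition 1.** *On arbitrary $\gamma$-separable streams:*

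*(a) the Perceptron achieves $M_p+M_n\le2/\gamma^2$ with $O(d\ln(4d/\gamma))$ bits;*

*(b) for each $h\ge2$, biased halving achieves $M_p\le d\ln(4/\gamma)/\ln h$ and $M_n\le hd\ln(4/\gamma)$ with $O(hd^2\ln^2(4d/\gamma))$ bits.*

### C. Theoretical Analysis

We begin with the guarantee for MRL.

**Theorem 1.** *Let $\Lambda=\ln(dNh/(\gamma\beta))$. MRL uses $O(dh^2\Lambda^2)$ bits and $O(dh^2\Lambda)$ arithmetic operations per round. On every stationary $\gamma$-separable stream with $T_p\le N$,*
$$M_p\le1+\frac{16d\,(19+\ln(1/\gamma))}{\ln h},\qquad\mathbb E M_n\le\beta T_n+F,$$
*where $F$ is polynomial in $d,h,1/\gamma,1/\beta$ and $\ln N$.*

**Remark.** With $h=128$, the memory is $\tilde O(d)$ and $M_p=O(d\log(2/\gamma))$. Moreover
$$\mathbb E[sum]\ge1-\alpha_p\frac K{T_p}-\alpha_n\Big(\beta+\frac F{T_n}\Big).$$
So when negatives are abundant, order $d\log(2/\gamma)$ positives suffice for a high weighted sum. Unlike Theorem 2 of [1], this does not require the ratio $T_n/T_p$ in advance.

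The lower bounds use random streams. In an *$(n,\pi)$-stream*, the labels are independent, each is positive with probability $\pi$, and the stream stops at the $n$-th positive. Define
$$\mathrm{TPR}=1-\mathbb EM_p/n,\qquad\mathrm{FPR}=\mathbb EM_n/\mathbb ET_n .$$
Blind guessing has $\mathrm{TPR}=\mathrm{FPR}$.

**Theorem 2.** *Let $S\ge1$, $\varepsilon\in(0,1)$ and $\theta=6\gamma\sqrt d<1$. Put $J=2\lceil2S/\varepsilon^2\rceil$ and $p=1+\lceil2\ln J/\ln(1/\theta)\rceil$. For every $1\le n\le\varepsilon\lfloor(d-1)/p\rfloor$ and every $\pi\in(0,1)$, there is an $(n,\pi)$-stream that is a mixture of stationary $\gamma$-separable streams and on which every $S$-bit learner has*
$$\mathrm{TPR}\le\mathrm{FPR}+2\varepsilon .$$

**Remark.** The bound holds however small $\pi$ is. An unlimited supply of negatives therefore does not remove the limit set by memory.

The next theorem shows that Theorem 1 fails without stationarity.

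**Theorem 3.** *Fix $\delta,\varepsilon\in(0,1)$ and $a\ge1$. There are $c\in(0,1)$ and $C>0$ such that the following holds for all large $d$, all $\gamma\ge d^{-a}$, all $S\le d^{2-\delta}$ and every $\pi\in(0,1)$.*

*(a) If $1\le n\le c/\gamma^2$, there is a $\gamma$-separable $(n,\pi)$-stream on which every $S$-bit learner with $\mathrm{FPR}\le d^{-\varepsilon}$ has $\mathrm{TPR}\le\varepsilon$.*

*(b) If $1\le n\le1/(\gamma^2\ln^Cd)$, there is a $\gamma$-separable $(n,\pi)$-stream on which every $S$-bit learner has $\mathrm{TPR}\le\mathrm{FPR}+\varepsilon$.*

**Remark.** In these streams the negatives are i.i.d. between consecutive positives. Since $\pi$ is arbitrary, their distribution can change as seldom as one likes. The theorem covers diagonal ARCSOGD and sketches of rank at most $d^{1-2\delta}$, when numbers have polylogarithmic precision.

## IV. Application to Online Anomaly Detection

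An anomaly detector is usually run under a limit on its long-run false-alarm rate. Say that a learner has *rate $\beta$* on a class of streams if, for some finite $F$, it satisfies $\mathbb EM_n\le\beta T_n+F$ on the whole class.

Consider stationary streams with $T_p\le N$. Let $\mathrm{Miss}_{\rm stat}(S)$ be the infimum of the worst-case $\mathbb EM_p$ over $S$-bit learners of rate $\beta$ on this class. Define $\mathrm{Miss}_{\rm arb}(S)$ in the same way for arbitrary streams.

**Theorem 4.** *Fix $\delta\in(0,1/2)$ and $a\ge1$, and let $d$ be large. Suppose that*
$$d^{-a}\le\gamma\le d^{-1/2-\delta},\quad d^{-a}\le\beta\le d^{-\delta},\quad\gamma^{-2}\le N\le e^{d^{\delta/4}},\quad d^{1+\delta}\le S\le2^d .$$
*Then, with constants depending only on $\delta$ and $a$,*
$$\mathrm{Miss}_{\rm stat}(S)=\Theta\Big(\frac{d\ln(1/\gamma)}{\ln S}\Big),\qquad
\mathrm{Miss}_{\rm arb}(S)=\begin{cases}\Theta(1/\gamma^2),&S\le d^{2-\delta},\\[2pt] \Theta\big(d\ln(1/\gamma)/\ln S\big),&S\ge d^{2+\delta}.\end{cases}$$

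**Remark.** For example, take $\gamma=d^{-10}$ and $S=d^{1.1}$. The optimum is $\Theta(d)$ misses with a stationary normal class and $\Theta(d^{20})$ with a drifting one. In the drifting case, $d^{1.9}$ bits still give $\Theta(d^{20})$, while $d^{2.1}$ bits give $\Theta(d)$.

**Remark.** A learner with finite worst-case expected $cost$ has rate $0$. Hence, for $\gamma$ as above and $d^{1+\delta}\le S\le d^{2-\delta}$, the minimax cost on arbitrary streams is $\Theta(c_p/\gamma^2)$, uniformly over $c_p\ge c_n>0$. The Perceptron attains this without using the costs.

## V. Conclusion

For separable streams in the range of Theorem 4, quadratic memory protects the rare class against drift in the majority class. Without drift, a first-order method recovers the same order of misses from the incoming negatives.

The overhead $F$ in Theorem 1 is a large polynomial that we have not optimized. We do not treat label noise or anomalies chosen in response to the learner's predictions. For arbitrary streams, the range $d^{2-\delta}<S<d^{2+\delta}$ is not determined.

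## Appendix

Logarithms are natural. Auxiliary symbols are local to each subsection.

### A. Proof of Theorem 1

In the analysis, $\mathbf b$ denotes the unrounded sum of the updates. A miss implies $\tau>2$, so $\alpha\le(\ln h)/8$. At most $K-1$ updates precede any epoch, and hence $\|\mathbf b\|\le2\Gamma$ in every epoch.

**Lemma 1.** *Let $\zeta=\beta/(4Km)$. One can choose $1/\eta$, $n_0$ and $W_0$, polynomial in $d,h,1/\gamma,1/\beta,\ln N$, with the following property. Whenever $\|\mathbf b\|\le2\Gamma$, the output $\mathbf w$ of one chain can be coupled with $\mathbf w^*\sim p_{\mathbf b}$ so that $\Pr(\|\mathbf w-\mathbf w^*\|>1)\le\zeta$.*

*Proof:* The function $f$ in (1) is $\kappa$-strongly convex, and its gradient is $H$-Lipschitz with $H=\kappa+\lambda\ge1$. For $X\sim p_{\mathbf b}$, integration by parts gives $\mathbb E\|\nabla f(X)\|^2\le Hd$ and $\mathbb EX^\top\nabla f(X)=d$. Also $X^\top\nabla f(X)\ge\kappa\|X\|^2-(\lambda+2\Gamma)\|X\|$. Therefore
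$$\mathbb E\|X\|^2\le B:=2d/\kappa+(\lambda+2\Gamma)^2/\kappa^2 .$$

First ignore resets, and assume $\eta\le1/(2H)$. The chain is
$$\mathbf w^{i+1}=\mathbf w^i-\eta\nabla f(\mathbf w^i)-\eta\boldsymbol\xi_i+\sqrt{2\eta}\,\mathbf g_i+\mathbf e_i .$$
The gradient noise satisfies $\mathbb E\|\boldsymbol\xi_i\|^2\le\lambda^2$. The term $\mathbf e_i$ collects the rounding errors in $\mathbf w$ and $\mathbf b$, and $\|\mathbf e_i\|\le\eta^2$.

Let $X_s$ be the stationary Langevin diffusion with drift $-\nabla f$ and law $p_{\mathbf b}$. Couple it so that its noise over $[i\eta,(i+1)\eta]$ equals $\sqrt{2\eta}\,\mathbf g_i$. Replacing the drift on this interval by its initial value causes an error whose $L^2$ norm is at most
$$\eta H\big(\eta\sqrt{Hd}+\sqrt{2\eta d}\big)\le3H\sqrt d\,\eta^{3/2}.$$
Together with $\mathbf e_i$, the error is at most $4H\sqrt d\,\eta^{3/2}$.

Put $D_i=\mathbb E\|\mathbf w^i-X_{i\eta}\|^2$. The map $\mathbf w\mapsto\mathbf w-\eta\nabla f(\mathbf w)$ contracts distances by the factor $1-\eta\kappa$. The noise $\boldsymbol\xi_i$ has mean zero given $\mathbf w^i$ and the diffusion. Apply $(x+y)^2\le x^2/(1-\eta\kappa)+y^2/(\eta\kappa)$ to obtain
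$$D_{i+1}\le(1-\eta\kappa)D_i+2\eta^2\lambda^2+16H^2d\,\eta^2/\kappa .$$
Thus
$$D_i\le e^{-\eta\kappa i}B+\eta\big(2\lambda^2/\kappa+16H^2d/\kappa^2\big).$$
Take the largest $\eta\le1/(2H)$ for which the second term is at most $\zeta/3$. Take $n_0=\lceil\ln(3B/\zeta)/(\eta\kappa)\rceil$. Then $D_{n_0}\le2\zeta/3$.

Since $B\ge1$, we have $\mathbb E\|\mathbf w^i\|^2\le2D_i+2B\le6B$. With $W_0^2=18n_0B/\zeta$, a reset occurs with probability at most $\zeta/3$. Markov's inequality finishes the proof. ■

Define
$$Z(\mathbf b)=\mathbb E_{\mathbf w\sim\mathcal N(0,I/\kappa)}\exp\big(\mathbf b^\top\mathbf w-\lambda\Psi(\mathbf w)\big).$$
Clearly $Z(0)\le1$. For every nonnegative combination $\mathbf b$ of positive instances,
$$Z(\mathbf b)\ge e^{-\Gamma}. \tag{3}$$
To see this, consider the unit ball centered at $5\mathbf u/\gamma$. On it $\Psi=0$, $\mathbf b^\top\mathbf w\ge0$ and $\|\mathbf w\|\le6/\gamma$. Its volume is at least $(2/\sqrt d)^d$, and the Gaussian density on it is at least $(\kappa/2\pi)^{d/2}e^{-18d}$. The product is at least $e^{-\Gamma}$.

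Append infinitely many independent negatives to the stream, so that every epoch that starts has an ensemble $\mathbf w_1,\dots,\mathbf w_m$. Given the history at the start of an epoch, these vectors are i.i.d.

**Lemma 2.** *Condition on the history at the start of an epoch, and fix a positive instance $\mathbf x$. With probability at least $1-3e^{-r}$, either the ensemble flags $\mathbf x$, or the step $\alpha$ computed from $\mathbf x$ satisfies $Z(\mathbf b+\alpha\mathbf x)\le h^{-1/16}Z(\mathbf b)$.*

*Proof:* Let $Y=\mathbf x^\top\mathbf w^*$ with $\mathbf w^*\sim p_{\mathbf b}$, and let $G(z)=\Pr(Y\ge z)$. Marginals of log-concave functions are log-concave [22], so $G$ is log-concave. It is also continuous and strictly decreasing. Define $z_1,z_2,z_3$ by
$$G(z_1)=2/h^2,\qquad G(z_2)=3/h,\qquad G(z_3)=1/(3h).$$

By Lemma 1, a score is at least $z-1$ with probability at least $G(z)-\zeta$. It is at least $z+1$ with probability at most $G(z)+\zeta$. Since $\zeta\le1/h^2$ and $m=rh^2$, binomial tail bounds show that the following events fail with probabilities at most $e^{-r}$, $e^{-rh/4}$ and $e^{-rh/6}$:

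1. Some score is at least $z_1-1$.
2. At least $rh$ scores are at least $z_2-1$.
3. Fewer than $rh$ scores are at least $z_3+1$.

Suppose all three hold and $\mathbf x$ is missed. All scores are then below $-2$, and $\tau>2$. The three events give $z_1<0$, $z_2\le1-\tau\le-\tau/2$ and $z_3>-\tau-1\ge-2\tau$. Therefore
$$G(0)\le2/h^2,\qquad G(-\tau/2)\le3/h,\qquad G(-2\tau)\ge1/(3h).$$
For $z\ge0$, concavity of $\ln G$ yields
$$G(z)\le G(0)\Big(\frac{G(0)}{G(-2\tau)}\Big)^{z/(2\tau)}\le\frac2{h^2}e^{-2\alpha z}.$$
Consequently
$$\frac{Z(\mathbf b+\alpha\mathbf x)}{Z(\mathbf b)}=\mathbb Ee^{\alpha Y}\le e^{-\alpha\tau/2}+G(-\tau/2)+\int_0^\infty\alpha e^{\alpha z}G(z)\,dz\le\Big(\frac6h\Big)^{1/8}+\frac4h .$$
The last expression is at most $h^{-1/16}$ for $h\ge128$. ■

*Proof of Theorem 1:* Each miss ends an epoch, so $M_p\le K$. False alarms have three sources.

*Sampling.* These stages cause at most $F=Kmn_0$ false alarms.

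*Running out of epochs.* The positives are fixed in advance. By a union bound, the conclusion of Lemma 2 holds for all epochs and all positives, except with probability $3KNe^{-r}\le\beta/2$. When it holds, $j$ misses imply $e^{-\Gamma}\le h^{-j/16}$ by (3), so $j<K$. The final all-positive mode therefore contributes at most $\beta T_n/2$ in expectation.

*Monitoring.* Jensen's inequality and (3) give
$$\lambda\,\mathbb E\Psi(\mathbf w^*)\le\ln\mathbb Ee^{\lambda\Psi(\mathbf w^*)}=\frac{\|\mathbf b\|^2}{2\kappa}-\ln Z(\mathbf b)\le\frac{2\Gamma^2}\kappa+\Gamma .$$
Recall that $\psi\ge1/2$ on $[-3,\infty)$. One ensemble member therefore flags a fresh negative with probability at most $2\,\mathbb E\Psi(\mathbf w^*)+\zeta\le\beta/(2Km)$. Sum over the members of all $K$ ensembles. Each negative is flagged during monitoring with probability at most $\beta/2$, whichever ensemble is active.

These three bounds give $\mathbb EM_n\le\beta T_n+F$. Finally, MRL stores a few counters and $m+1=O(h^2\Lambda)$ vectors, with $O(\Lambda)$ bits per coordinate. A round takes $O(md)$ operations. ■

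### B. Proof of Theorem 2

We use two elementary facts, here and in Appendix D.

First, suppose $g_t\ge0$ is determined before the label $y_t$ of an $(n,\pi)$-stream is drawn. Since $\mathbb ET_n=n(1-\pi)/\pi$,
$$\frac1n\,\mathbb E\sum_{t:y_t=+1}g_t=\frac1{\mathbb ET_n}\,\mathbb E\sum_{t:y_t=-1}g_t . \tag{4}$$

Second, split a set of size $2L$ into pairs. A *random half* $A$ takes one element from each pair, uniformly and independently. For a fixed set $\mathcal F$, the difference $|\mathcal F\setminus A|-|\mathcal F\cap A|$ is a sum of at most $L$ independent signs. So for any fixed family of at most $2^S$ sets,
$$\mathbb E\max_{\mathcal F}\frac{|\mathcal F\setminus A|-|\mathcal F\cap A|}{L}\le\sqrt{\frac{2S\ln2}{L}} . \tag{5}$$

*Construction.* A maximal $\sqrt\theta$-separated subset of the unit ball of $\mathbb R^{p-1}$ has at least $\theta^{-(p-1)/2}\ge J$ points. Lift $J$ of them to the upper unit hemisphere in $\mathbb R^p$. This gives unit vectors $\mathbf z_1,\dots,\mathbf z_J$ whose pairwise inner products are at most $1-\theta/2$.

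Use $B=\lfloor(d-1)/p\rfloor$ blocks of $p$ coordinates and one bias coordinate. Let $\mathbf x(j,i)$ have $\mathbf z_i/\sqrt2$ in block $j$, have $1/\sqrt2$ in the bias coordinate, and vanish elsewhere.

Independently for each block, draw a random half $A_j\subset[J]$ and a uniform index $i_j\notin A_j$. Put $A=\{(j,i):i\in A_j\}$. Each negative is $\mathbf x(j,i)$ for a fresh uniform $(j,i)\in A$. Each positive is $\mathbf x(j,i_j)$ for a fresh uniform $j\in[B]$.

The vector with blocks $\mathbf z_{i_1},\dots,\mathbf z_{i_B}$ and bias $-(1-\theta/4)$ has norm at most $\sqrt d$. It gives margin at least $\theta/(4\sqrt{2d})\ge\gamma$.

*Analysis.* Condition on the seed and the labels. Let $\mathcal F_t$ be the set of pairs $(j,i)$ that the learner would flag in round $t$. It ranges over a fixed family of at most $2^S$ sets.

Given $A$ and the past, a negative in round $t$ is flagged with probability $g_t=2|\mathcal F_t\cap A|/(BJ)$. In each block that has not yet produced a positive, $i_j$ is still uniform outside $A_j$. So a positive is flagged with probability at most $2|\mathcal F_t\setminus A|/(BJ)+n/B$.

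Average over the positive rounds and apply (5). Then remove the conditioning and apply (4). This gives
$$\mathrm{TPR}\le\mathrm{FPR}+2\sqrt{S/J}+n/B\le\mathrm{FPR}+2\varepsilon .\qquad■$$

### C. Linear Measurements That a Small Memory Cannot Predict

Theorem 3 needs many more than $d$ linear measurements of one vector that still look fresh to the learner. We construct them here.

Write $\Delta(Z\mid W)=\mathbb E\,\mathrm{KL}(\mathrm{law}(Z\mid W)\,\|\,\mathcal N(0,I))$. The chain rule gives
$$\Delta(Z\mid W,W')=\Delta(Z\mid W)+I(Z;W'\mid W), \tag{6}$$
$$\Delta(Z,Z'\mid W)=\Delta(Z\mid W)+\Delta(Z'\mid W,Z). \tag{7}$$
If $Z\in\mathbb R^L$ and $\mathbb E\|Z\|^2=L$, its conditional differential entropy is
$$\mathsf h(Z\mid W)=\tfrac L2\ln(2\pi e)-\Delta(Z\mid W). \tag{8}$$

A *source of width $L$* consists of a random vector $\mathbf v$ and finitely many random matrices $P_1,P_2,\dots$ with $L$ columns each. Put $\mathbf s_j=P_j^\top\mathbf v$. We require that $\mathbb EP_j^\top P_j$ is diagonal with entries at most $1$, and that each coordinate of $\mathbf s_j$ has second moment $1$.

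An *observer* starts from a fixed state $Q_0$ and updates $Q_j=\phi_j(Q_{j-1},P_j,\mathbf s_j)$ deterministically, using at most $2^S$ states. The source has *leak rate* $\sigma$ if every observer satisfies
$$\sum_j\Delta(\mathbf s_j\mid P_j,Q_{j-1})\le\sigma\cdot(\text{total number of columns}).$$

Cutting each block into narrower blocks preserves the leak rate. Indeed, an observer of the narrow blocks is also an observer of the wide ones. Its state inside a wide block is a function of its state on entry, the wide matrix, and the measurements already revealed. The claim follows from (6) and (7).

**Lemma 3.** *Let $q\ge16$, $R\ge q$ and $r\ge1$ be integers. Put $L=qr$ and $m=RL$, and assume $S\le rm/q$. A source of width $L$ in $\mathbb R^D$ with leak rate $\sigma$ yields a source of width $L$ in $\mathbb R^{D+m+1}$ with $R$ times as many columns. Its vector satisfies $\|\mathbf v'\|^2=2q^2R\|\mathbf v\|^2$, and its leak rate is $(1+4/q)\sigma+3\ln q/q$.*

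*Proof:* Draw the following, independently of one another and of the source:

- one uniformly random orthogonal matrix $O$ of order $D+m+1$;
- matrices $G_j\in\mathbb R^{(m+1)\times m}$ with i.i.d. $\mathcal N(0,1)$ entries;
- matrices $C_j\in\mathbb R^{L\times m}$ with i.i.d. $\mathcal N(0,1/L)$ entries.

Set
$$X_j=\frac1{\sqrt{2m}}\,O\begin{pmatrix}G_j\\ \sqrt{r/q}\,P_jC_j\end{pmatrix},\qquad\mathbf v'=\sqrt{\frac{2mq}r}\,O\begin{pmatrix}0\\ \mathbf v\end{pmatrix}.$$
The new measurements are $\mathbf y_j=X_j^\top\mathbf v'=C_j^\top\mathbf s_j$, and each has second moment $1$. The matrix $\mathbb EX_j^\top X_j$ is diagonal, with entries at most $(m+1+r/q)/(2m)\le1$. So this is a source of width $m$. It suffices to bound its leak rate and then cut each block into $R$ pieces.

Fix an observer of the new source. Once $O$ and all the $G_j,C_j$ are fixed, it is an observer of the old source. By (6), the quantities $\Delta_j=\Delta(\mathbf s_j\mid O,P_j,Q_{j-1})$ therefore average at most $\sigma L$. We will prove
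$$\frac1m\Delta(\mathbf y_j\mid X_j,Q_{j-1})\le\Big(1+\frac4q\Big)\frac{\Delta_j}L+\frac{3\ln q}q . \tag{9}$$

Drop the time indices, except on $\Delta_j$, and put $W=(O,P,Q)$. The pair $(G,C)$ is independent of $(W,\mathbf s)$. Given $W$, draw $r$ independent copies $\mathbf s^1,\dots,\mathbf s^r$ of $\mathbf s$, independently of $(G,C)$. Let $U$ be the matrix with these columns, and let $Y=C^\top U$.

Jointly with $(X,Q)$, each column of $Y$ has the law of $\mathbf y$. So (6) and (7) give
$$r\,\Delta(\mathbf y\mid X,Q)\le\Delta(Y\mid X,Q,U,P)=\Delta(Y\mid U,P)+I(Y;X,Q\mid U,P). \tag{10}$$

*The information term.* By data processing and the chain rule, it is at most
$$I(C;X,Q,U\mid P)=I(C;X\mid P)+I(C;Q\mid X,P)+I(C;U\mid X,Q,P).$$
The second summand is at most $S\ln2$. By (6), the third is at most $\Delta(U\mid W,G,C)=r\Delta_j$.

For the first summand, $O$ is uniform and independent of $(P,G,C)$. The conditional law of $X$ therefore depends on these matrices only through $G^\top G+\Theta$, where $\Theta=(r/q)C^\top P^\top PC$.

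An $m\times m$ Wishart matrix with $\nu\ge m$ degrees of freedom has density proportional to $(\det V)^{(\nu-m-1)/2}e^{-\mathrm{Tr}V/2}$ on the positive definite cone [23]. Here $\nu=m+1$, so the determinant factor disappears. A shift by a fixed $\Theta\succeq0$ thus has relative entropy exactly $\mathrm{Tr}\,\Theta/2$ with respect to the unshifted law. Hence $I(C;X\mid P)\le\mathbb E\,\mathrm{Tr}\,\Theta/2\le rm/(2q)$. Altogether,
$$I(Y;X,Q\mid U,P)\le\Big(\frac12+\ln2\Big)\frac{rm}q+r\Delta_j . \tag{11}$$

*The Gaussian term.* Given $(U,P)$, the rows of $Y$ are i.i.d. $\mathcal N(0,U^\top U/L)$. Let $\rho_i$ be the distance from $\mathbf s^i$ to the span of the earlier copies. Since $\mathbb E\,\mathrm{Tr}(U^\top U/L)=r$,
$$\Delta(Y\mid U,P)=-\frac m2\,\mathbb E\ln\det\frac{U^\top U}L=m\sum_{i=1}^r\mathbb E\ln\frac{\sqrt L}{\rho_i}. \tag{12}$$

Enlarge the span of the earlier copies measurably to a subspace of dimension $r$. Write $\mathbf s^i=(\mathbf s',\mathbf s'')$, with $\mathbf s'$ in this subspace and $\mathbf s''$ in its orthogonal complement, which has dimension $p=L-r$. Then $\rho_i\ge\|\mathbf s''\|$.

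Consider the test density under which $\mathbf s'\sim\mathcal N(0,qI_r)$ and, independently, $\mathbf s''$ has density
$$\frac{e^{-\|\mathbf s''\|/\sqrt L}}{\sqrt L\,\omega_p\,\|\mathbf s''\|^{p-1}} .$$
Here $\omega_p\le p(2\pi e/p)^{p/2}$ is the area of the unit sphere in $\mathbb R^p$. Given $W$, the earlier copies are independent of $\mathbf s^i$. Since entropy is at most cross-entropy,
$$\mathsf h(\mathbf s\mid W)\le\frac L2\ln(2\pi e)+\frac r2\ln q+1+\ln p+\frac p2\ln\frac Lp-(p-1)\,\mathbb E\ln\frac{\sqrt L}{\|\mathbf s''\|}.$$
Use (8), together with $\frac p2\ln\frac Lp\le\frac r2$, $\;1+\ln p\le r(1+\ln q)$ and $p-1\ge(q-2)r$. This gives
$$\mathbb E\ln\frac{\sqrt L}{\rho_i}\le\frac{\Delta_j/r+\frac32(1+\ln q)}{q-2}. \tag{13}$$

Substitute (11)–(13) into (10) and divide by $rm$. The coefficient of $\Delta_j/L$ is $q/(q-2)+1/R\le1+4/q$. For $q\ge16$, the other terms sum to at most $3\ln q/q$. This proves (9). ■

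**Lemma 4.** *Let $k,n,\ell,q$ be positive integers with $q\ge16k$. Assume $S\ge\ell d$ and $T:=n\ell\le d\,(d^2/(q^6S))^k$. There is a source in $\mathbb R^{d-1}$ with $n$ blocks of width $\ell$, leak rate $20k\ln q/q$, and $\mathbb E\|\mathbf v\|^2\le q^{4k+3}T$.*

*Proof:* If $T<d$, use $T$ coordinate vectors as the columns, and let $\mathbf v$ be standard Gaussian on their span.

Otherwise put $R=\lceil q(T/d)^{1/k}\rceil$. Then $R\le2d^2/(q^5S)$, and so $qR\ell\le d/(6k)$. Let $r$ be the largest multiple of $\ell$ with $m=qRr\le d/(6k)$. Then $m\ge d/(12k)\ge d/q$, and
$$\frac{rm}q=\frac{m^2}{q^2R}\ge\frac{d^2}{q^4R}\ge S .$$

Start from the single block $I_L$, where $L=qr$, and a standard Gaussian vector. This source has leak rate $0$. Apply Lemma 3 a total of $k+1$ times. The resulting source has:

- dimension $L+(k+1)(m+1)\le d-1$;
- $T'=mR^k$ columns, where $T\le T'\le(2q)^kT$;
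- $\mathbb E\|\mathbf v\|^2=T'(2q^2)^{k+1}\le q^{4k+3}T$;
- leak rate at most $(k+1)e^{4(k+1)/q}\cdot3\ln q/q\le10k\ln q/q$.

Cut its blocks to width $\ell$. Choose uniformly among $\lfloor T'/T\rfloor\ge T'/(2T)$ disjoint windows of $n$ consecutive blocks. An observer restarted at each window is an observer of the long source. Averaging over the windows therefore at most doubles the leak rate. By (6), forgetting the window index cannot increase it. ■

### D. Proof of Theorem 3

We may assume $S=\lfloor d^{2-\delta}\rfloor$. Put $k=\lceil4a/\delta\rceil$, $J=2d^4$ and $\ell=\lceil16\ln J\rceil\le80\ln d$. The integer $q\ge16k$ will be a constant in part (a) and $\lceil\ln^2d\rceil$ in part (b). Suppose that
$$n\le\gamma^{-2}q^{-(4k+9)}. \tag{14}$$
For large $d$ we have $q^6\le d^{\delta/2}$, $S\ge\ell d$ and $n\ell\le d^{1+2a}$. So Lemma 4 supplies a source $(\mathbf v,P_j,\mathbf s_j)$.

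*Construction.* Fix $\mathbf z_1,\dots,\mathbf z_J\in\{\pm1\}^\ell$ with pairwise inner products at most $\ell/2$. They exist because a random pair violates this condition with probability at most $e^{-\ell/8}\le J^{-2}$.

Phase $j$ runs from just after the $(j-1)$-th positive through the $j$-th. For each phase, independently draw a random half $A_j\subset[J]$ and a uniform index $i_j\notin A_j$. Define
$$\mathbf e_j=\mathbf z_{i_j}-\sqrt q\,\mathbf s_j,\qquad\mathbf x_j(i)=\frac1{2q}\Big(\frac{P_j\mathbf z_i}{\sqrt\ell},\ \frac{\mathbf e_j^\top\mathbf z_i}\ell-\frac34\Big).$$
The negatives of the phase are $\mathbf x_j(i)$ for independent uniform indices $i\in A_j$. Its positive is $\mathbf x_j(i_j)$.

An instance of norm greater than $1$ is replaced by $(0,y)$, where $y$ is its label. For the positive, this happens with probability at most
$$\mathbb E\|\mathbf x_j(i_j)\|^2\le(2+2q)/(4q^2)\le1/q .$$

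The vector $\mathbf w=(\sqrt{q/\ell}\,\mathbf v,1)$ satisfies
$$\mathbf w^\top\mathbf x_j(i)=\frac1{2q}\Big(\frac{\mathbf z_{i_j}^\top\mathbf z_i}\ell-\frac34\Big).$$
Thus $y_t\mathbf w^\top\mathbf x_t\ge1/(8q)$ in every round. Let $\mathcal G$ be the event $\|\mathbf w\|^2\le2q^{4k+5}n$. Markov's inequality gives $\Pr(\mathcal G)\ge1-1/q$. On $\mathcal G$, the stream is $\gamma$-separable by (14).

The stream of the theorem is this one conditioned on $\mathcal G$, which is independent of the labels. TPR and FPR refer to the conditioned stream. All other expectations below refer to the unconditioned one.

*The learner knows little about $i_j$.* Fix the seed and the labels. Let $Q_{j-1}$ be the learner's state at the start of phase $j$, and put $V_j=(Q_{j-1},P_j,\mathbf e_j,\mathbb I_{\mathcal G})$.

The index $i_j$ is independent of $(Q_{j-1},P_j,\mathbf s_j)$. The variances of the coordinates of $\mathbf e_j$ sum to at most $\ell(q+1)$. The Gaussian entropy bound and (8) give
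$$I(i_j;\mathbf e_j\mid Q_{j-1},P_j)\le\Delta(\mathbf s_j\mid P_j,Q_{j-1})+\frac\ell2\ln\Big(1+\frac1q\Big).$$
The indicator of $\mathcal G$ adds at most its entropy, which is at most $(1+\ln q)/q$.

Once all halves and indices are fixed, the learner acts from phase to phase as an observer of the source. Lemma 4 and (6) therefore give
$$\frac1n\sum_jI(i_j;V_j)\le\sigma\ell,\qquad\sigma:=\frac{22k\ln q}q . \tag{15}$$

*The negatives add little.* In each round, define the *flagged set* to be empty outside $\mathcal G$. On $\mathcal G$, it consists of the indices $i$ for which $\|\mathbf x_j(i)\|\le1$ and the learner would flag $\mathbf x_j(i)$. Let $\mathcal F_j$ be this set in the round of the $j$-th positive. Define
$$\bar p=\frac1n\sum_j\Pr(i_j\in\mathcal F_j),\qquad\bar\varphi=\frac1n\sum_j\mathbb E\frac{|\mathcal F_j\setminus A_j|}{J/2},\qquad\bar f=\frac1n\sum_j\mathbb E\frac{|\mathcal F_j\cap A_j|}{J/2}.$$

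The set $\mathcal F_j$ is a function of $V_j$ and the indices of the negatives in phase $j$. Given $A_j$, those indices are independent of $(i_j,V_j)$. Given $i_j$, the half $A_j$ is independent of $V_j$. Hence
$$I(i_j;\mathcal F_j\mid A_j)\le I(i_j;V_j\mid A_j)\le I(i_j;V_j).$$
Given $A_j$, the index $i_j$ is uniform outside $A_j$. Apply data processing to the event $\{i_j\in\mathcal F_j\}$, and then convexity and (15). With $\mathrm{kl}$ denoting binary relative entropy,
$$\mathrm{kl}(\bar p\,\|\,\bar\varphi)\le\sigma\ell . \tag{16}$$

Given $(V_j,i_j)$, the set $\mathcal F_j$ has at most $2^S$ possible values. Under the same conditioning, $A_j$ is still a random half on every pair except the one containing $i_j$. By (5),
$$\bar\varphi\le\bar f+\frac2J+2\sqrt{\frac{S\ln2}J}\le\bar f+\frac2d . \tag{17}$$

Now average $\bar p,\bar\varphi,\bar f$ over the seed and the labels. Inequalities (16) and (17) persist, by convexity. Identity (4) gives $\bar f\le\mathrm{FPR}$. Accounting for $\mathcal G$ and for replaced positives gives $\mathrm{TPR}\le\bar p+2/q$.

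*Part (a).* Choose the constant $q$ so that $\sigma\le\varepsilon^2/400$, and put $c=q^{-(4k+9)}$. If $\mathrm{FPR}\le d^{-\varepsilon}$, then $\bar\varphi\le d^{-\varepsilon/2}$ for large $d$. Since $\mathrm{kl}(\bar p\|\bar\varphi)\ge\bar p\ln(1/\bar\varphi)-\ln2$,
$$\bar p\le\frac{80\sigma\ln d+\ln2}{(\varepsilon/2)\ln d}\le\frac\varepsilon2 .$$
Also $2/q\le\varepsilon/2$, so $\mathrm{TPR}\le\varepsilon$.

*Part (b).* With $q=\lceil\ln^2d\rceil$, the choice $C=3(4k+9)$ ensures (14), and $\sigma\ell\to0$ as $d\to\infty$. Pinsker's inequality gives, for large $d$,
$$\mathrm{TPR}\le\mathrm{FPR}+\frac2d+\frac2q+\sqrt{\frac{\sigma\ell}2}\le\mathrm{FPR}+\varepsilon .\qquad■$$

### E. Proofs of Proposition 1 and Theorem 4

*Proof of Proposition 1:* Round each coordinate of each instance toward zero, on a grid of spacing $\gamma/(4\sqrt d)$. The rounded stream lies in the unit ball and has margin $3\gamma/4$. On it, the Perceptron makes at most $2/\gamma^2$ updates. Its weight vector stays on the grid and has norm at most $2/\gamma$. This proves (a).

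For (b), store the rounded examples on which a mistake occurred. Consider the vectors in the unit ball that are consistent with them. This set always contains the ball of radius $\gamma/4$ around $\mathbf u/2$. Predict $+1$ when at least a $1/h$ fraction of its volume does so on the rounded instance. A miss multiplies the volume by at most $1/h$, and a false alarm by at most $1-1/h$. Hence $M_p\ln h+M_n/h\le d\ln(4/\gamma)$. Each stored example takes $O(d\ln(4d/\gamma))$ bits. ■

*Proof of Theorem 4:* For the upper bounds, take $h=\lfloor S^{\delta/10}\rfloor$.

In Theorem 1 we then have $\Lambda^2=O(d^{\delta/2}h)$. Since $d^{1+\delta/2}\le S^{1-\delta/3}$, MRL uses $O(d^{1+\delta/2}h^3)\le S$ bits for large $d$. It has $O(d\ln(1/\gamma)/\ln S)$ misses, where the additive $1$ is absorbed because $S\le2^d$.

When $S\ge d^{2+\delta}$, Proposition 1(b) with the same $h$ fits in $S$ bits and gives this bound on arbitrary streams. Proposition 1(a) gives $O(1/\gamma^2)$ throughout the range.

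For the lower bounds, a learner of rate $\beta$ has $\mathrm{FPR}\le\beta+F/\mathbb ET_n$ on the relevant $(n,\pi)$-streams with $n\le N$. The second term vanishes as $\pi\to0$.

Apply Theorem 2 with $\varepsilon=1/8$ and the largest allowed $n$. Here $J=O(S)$ and $\ln(1/\theta)=\Theta(\ln(1/\gamma))=\Theta(\ln d)$. Thus $p=O(\ln S/\ln(1/\gamma))$, which is $o(d)$. It follows that $n=\Omega(d\ln(1/\gamma)/\ln S)$, and $n\le d\le N$. For small $\pi$ we get $\mathrm{TPR}\le1/2$, so $\mathbb EM_p\ge n/2$. This bounds $\mathrm{Miss}_{\rm stat}$ from below. It also bounds $\mathrm{Miss}_{\rm arb}$, because stationary streams are mixtures of arbitrary ones.

Finally, for $S\le d^{2-\delta}$, apply Theorem 3(a) with $\varepsilon=\delta/2$ and $n=\lfloor c/\gamma^2\rfloor\le N$. For small $\pi$ we have $\mathrm{FPR}\le d^{-\delta/2}$. Hence $\mathbb EM_p\ge(1-\delta/2)n=\Omega(1/\gamma^2)$. ■

## References

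[1] P. Zhao, F. Zhuang, M. Wu, X.-L. Li, and S. C. H. Hoi, "Cost-sensitive online classification with adaptive regularization and its applications," in *ICDM*, 2015.

[2] J. Wang, P. Zhao, and S. C. H. Hoi, "Cost-sensitive online classification," *IEEE Trans. Knowl. Data Eng.*, vol. 26, 2014.

[3] P. Zhao, Y. Zhang, M. Wu, S. C. H. Hoi, M. Tan, and J. Huang, "Adaptive cost-sensitive online classification," arXiv:1804.02246, 2018.

[4] Y. Li, H. Zaragoza, R. Herbrich, J. Shawe-Taylor, and J. S. Kandola, "The perceptron algorithm with uneven margins," in *ICML*, 2002.

[5] D. P. Helmbold, N. Littlestone, and P. M. Long, "On-line learning with linear loss constraints," *Information and Computation*, vol. 161, 2000.

[6] N. Cesa-Bianchi, A. Conconi, and C. Gentile, "A second-order perceptron algorithm," *SIAM J. Comput.*, vol. 34, 2005.

[7] K. Crammer, A. Kulesza, and M. Dredze, "Adaptive regularization of weight vectors," in *NIPS*, 2009.

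[8] H. Luo, A. Agarwal, N. Cesa-Bianchi, and J. Langford, "Efficient second order online learning by sketching," in *NIPS*, 2016.

[9] D. Bertsimas and S. Vempala, "Solving convex programs by random walks," *J. ACM*, vol. 51, 2004.

[10] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," in *COLT*, 2019.

[11] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient convex optimization requires superlinear memory," in *COLT*, 2022.

[12] M. Blanchard, "Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems," arXiv:2404.06720, 2024.

[13] M. Menart, A. Nikolov, and O. Shamir, "Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory," arXiv:2607.24827, 2026.

[14] J. Yu and M. Blanchard, "Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems," arXiv:2611.29320, 2026.

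[15] A. T. Kalai and S. Vempala, "Simulated annealing for convex optimization," *Math. Oper. Res.*, vol. 31, 2006.

[16] S. Bubeck and R. Eldan, "The entropic barrier: a simple and optimal universal self-concordant barrier," in *COLT*, 2015.

[17] M. Welling and Y. W. Teh, "Bayesian learning via stochastic gradient Langevin dynamics," in *ICML*, 2011.

[18] A. S. Dalalyan and A. Karagulyan, "User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient," *Stochastic Process. Appl.*, vol. 129, 2019.

[19] S. Agrawal and R. Jia, "Optimistic posterior sampling for reinforcement learning: worst-case regret bounds," in *NIPS*, 2017.

[20] S. Brazitikos and G. Chasapis, "Sharp estimates for the Cramér transform of log-concave measures and geometric applications," preprint, 2024.

[21] L. Carter, R. Floyd, J. Gill, G. Markowsky, and M. Wegman, "Exact and approximate membership testers," in *STOC*, 1978.

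[22] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[23] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
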